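# Distributed Contextual Linear Bandits with Drifting Contexts: Random Dispatch Gives Minimax Optimal Communication Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents that share a $d$-dimensional contextual linear bandit for $T$ rounds. For i.i.d. contexts with a known distribution, Amani, Lattimore, György and Yang showed that $\tilde\Theta(dN)$ bits are necessary and sufficient for regret $\tilde O(\sqrt{dNT})$. For arbitrarily changing contexts, published algorithms have communication cost cubic in $d$. We ask whether the extra cost comes from the stream of contexts or from the way the stream is divided among the agents. It comes from the division. Let an oblivious adversary choose $N$ decision sets in each round, and deal them to the agents at random. Our algorithm, DisAE, then has regret $\tilde O(\sqrt{dNT}+d^{3/2}N)$ and uses $\tilde O(dN)$ bits. Both are optimal up to logarithmic factors once $T\ge d^2N$. The same guarantee holds for any unknown, arbitrarily drifting context distribution common to the agents. In contrast, if the adversary also assigns the decision sets, then $\Omega(d^2N/\log d)$ bits are needed to gain more than a logarithmic factor from cooperation, even with two arms.

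## 1 INTRODUCTION

A large recommendation service runs on many servers. Each sees a small share of the users, and all of them try to learn the same preferences. In the linear contextual bandit model, pooling the data of $N$ servers reduces regret by a factor of $\sqrt N$. The basic question is how many bits this gain costs.

Amani et al. (2022) answered it for stochastic contexts. They give agent $i$ at round $t$ a context distribution $\mathcal D_t^i$, and then assume that every $\mathcal D_t^i$ equals one known $\mathcal D$. Their algorithm uses this twice. Since $\mathcal D$ is known, Gram matrices can be computed and need not be sent. Since $\mathcal D$ is fixed, a few policy updates suffice, and each can afford a $d$-dimensional message.

Real traffic is neither known nor fixed, and the operator cannot make it so. The operator can, however, make $\mathcal D_t^i$ the same for all $i$, by routing users to servers at random. This paper asks whether that alone is enough.

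There is reason for doubt. A drifting stream can reveal the $d$ directions of the feature space one after another, which calls for about $d$ policy updates. With $\tilde O(d)$ bits per agent, each update gets $\tilde O(1)$ bits, too few to name a single direction. We show that this is nevertheless enough.

**Notation.** We write $\|x\|_A^2=x^\top Ax$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or operator) and Frobenius norms, and $\preceq$ is the semidefinite order. Entropy and mutual information are $\mathrm{Ent}(\cdot)$ and $I(\cdot\,;\cdot)$. In formal statements, $\tilde O$ hides powers of $\log(dNT)$ and, for regret only, of $\log\log K$. Informal statements also suppress $\log K$.

### 1.1 Problem formulation

In round $t\in[T]$, agent $i\in[N]$ sees a list $\mathcal X_t^i$ of $K\ge2$ vectors in $\mathbb R^d$, where $d\ge2$. It plays $x_t^i\in\mathcal X_t^i$ and observes $y_t^i=\langle\theta_*,x_t^i\rangle+\eta_t^i$. The decision sets are *oblivious*, meaning independent of the noise and of the algorithm's randomness.

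**Assumption 1.** The vector $\theta_*$ and all feature vectors have norm at most 1. The variables $\eta_t^i$ are independent, centered and 1-sub-Gaussian.

**Assumption 2 (balanced dispatch).** The tuples $(\mathcal X_t^1,\dots,\mathcal X_t^N)$ are independent across $t$. The marginal laws $\mathcal D_t^i$ of $\mathcal X_t^i$ satisfy $\mathcal D_t^i\le(1+\epsilon)\mathcal D_t^j$ as measures, for all $i,j,t$.

The laws $\mathcal D_t^i$ are unknown and may change completely in every round. Within a round, the agents' decision sets may be arbitrarily dependent.

**Goal.** We want to minimize the regret
$$R_T=\mathbb E\sum_{t=1}^T\sum_{i=1}^N\Big(\max_{x\in\mathcal X_t^i}\langle\theta_*,x\rangle-\langle\theta_*,x_t^i\rangle\Big)$$
with little communication. The agents share a random seed and exchange messages with a server, in finitely many time slots between rounds. A message is charged for a self-delimiting encoding of its content, its direction and a fixed-length time stamp. Silence therefore carries no free information.

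**A motivating example.** A news site receives $N$ users per round. Their features follow the events of the day, and we assume nothing about them. A load balancer assigns them to the $N$ servers by a fresh uniform permutation. Each $\mathcal D_t^i$ is then uniform on the users of round $t$, so Assumption 2 holds with $\epsilon=0$. We call this *random dispatch*. A slightly biased load balancer corresponds to $\epsilon>0$.

### 1.2 Contributions

| Contexts | Algorithm | Regret | Communication | Communication lower bound |
|---|---|---|---|---|
| i.i.d., known law | DisBE-LUCB (Amani et al., 2022) | $\sqrt{dNT}$ if $T\gtrsim d^{22}$ | $dN$ | $dN$ (Amani et al.) |
| Arbitrary | DisLinUCB (Wang et al., 2020) | $d\sqrt{NT}$ | $d^3N^{1.5}$ | $d^2N$ (Theorem 1) |
| Arbitrary, randomly dispatched | **DisAE** | $\sqrt{dNT}+d^{3/2}N$ | $dN$ | $dN$ (Amani et al.) |
| Arbitrary, randomly dispatched | **DisAE**, polynomial time | $\sqrt{dNT}+d^2N$ | $dN$ | $dN$ (Amani et al.) |

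*Table 1: Logarithmic factors are omitted. The bound for DisLinUCB also covers infinite decision sets; see Remark 1.*

**DisAE.** Our main result is that, at long horizons, the optimal communication cost of the i.i.d. problem survives arbitrary unknown drift (Theorem 2). The agents build a common data set of $\tilde O(d)$ synthetic labelled contexts. These vectors are never transmitted. Each agent reconstructs them exactly from its own past contexts and a short hash.

**Lower bound without random dispatch.** We construct two-armed streams on which cooperation is almost useless below $d^2N/\log d$ bits (Theorem 1). Dealing the very same streams at random therefore saves a factor of $\tilde\Omega(d)$ in communication.

## 2 RELATED WORK

**Distributed linear bandits.** Communication linear in $d$ is known for fixed action sets (Wang et al., 2020; Salgia and Zhao, 2023) and for i.i.d. contexts (Amani et al., 2022). For changing contexts, Wang et al. (2020), Li and Wang (2022) and He et al. (2022) exchange Gram matrices. Yang et al. (2026) exchange sketches, which reduces $d^3$ to $ld^2$ and preserves the regret guarantee when $l$ exceeds the rank of the data. These algorithms allow any assignment of contexts. We know of no earlier work that exploits a random one.

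**Elimination and estimation.** Our layers follow Auer (2002) and Chu et al. (2011). Averaging local estimators was studied by Zhang et al. (2013), and similarity of local Gram matrices was exploited by Shamir et al. (2014), both for stationary data.

**Online spectral approximation.** Cohen et al. (2016) approximate a growing Gram matrix by $\tilde O(d)$ of its rows. Sending those rows would still cost $d^2$ numbers per agent. Goranci et al. (2026) analyze this method for adaptive streams through an extension of the matrix Freedman inequality. Our Lemma 5 is an inequality of that kind, and we include a short proof.

**Agreement from nearby inputs.** Replicable algorithms use shared randomness to obtain equal outputs from independent samples (Impagliazzo et al., 2022), including for covariance matrices (Eaton et al., 2025). Our agreement step is the sampling protocol of Braverman and Rao (2011). Its efficient version combines dithered rounding with syndrome decoding, in the spirit of Davies et al. (2021).

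**Lower bounds.** Quadratic lower bounds are known for two-party linear prediction (Dagan et al., 2019). Theorem 1 charges $\tilde\Omega(d^2)$ bits to a typical agent, however many agents there are. It reduces from Gap-Hamming (Chakrabarti and Regev, 2012), and its conditioning adapts the direct-sum argument of Barak et al. (2010).

## 3 LOWER BOUND WITHOUT RANDOM DISPATCH

**Theorem 1.** There are absolute constants $c,C>0$ such that the following holds for $d\ge C$, $T\ge d^7$ and all $N$. Suppose an algorithm communicates at most $cd^2N/\log d$ bits in expectation on every instance. Then some instance with $K=2$, deterministic decision sets and standard Gaussian noise satisfies Assumption 1 and has
$$R_T\ge cN\sqrt{dT/\log d}.$$

Agents that never communicate already achieve $\tilde O(N\sqrt{dT})$.

### 3.1 Proof of Theorem 1

We use two published results.

- **Gap-Hamming** (Chakrabarti and Regev, 2012, Theorem 2.7). There are $\epsilon_0,c_{\rm GH}>0$ such that the following holds for large $p$. Let Alice and Bob hold independent uniform $a,b\in\{\pm1\}^p$. For any protocol with at most $c_{\rm GH}p$ bits, the probability that $|\langle a,b\rangle|\ge2\sqrt p$ and the output differs from the sign of $\langle a,b\rangle$ is at least $\epsilon_0$.
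- **Channel simulation** (Harsha et al., 2010; Li and El Gamal, 2018). For any jointly distributed $(a,S)$, a party holding $a$ can give both parties a sample from the law of $S$ given $a$. This takes shared randomness and one message of expected length $O(I(a;S)+1)$.

**The construction.** For small constants $c_1,c_2$, put
$$p=\lfloor d/2\rfloor,\qquad m=\lfloor c_1p/\log p\rfloor,\qquad \tau=\lfloor T/m\rfloor,\qquad \Delta=c_2/\sqrt{p\tau}.$$
Draw $a_k,b_k^i\in\{\pm1\}^p$ and $\alpha_k\in\{0,1\}$ independently and uniformly, for $k\in[m]$ and $i\in[N]$. Let $s_k=\sum_{j\le k}\alpha_ja_j$. Padding with zeros to dimension $d$, define
$$\theta_*=d^{-3/2}\big(s_m,\ \alpha_1,\dots,\alpha_m,\ 1\big),$$
$$f_k^i=\Delta d^{3/2}\Big(b_k^i,\ \big(-\mathbf 1\{j>k\}\langle a_j,b_k^i\rangle\big)_{j\in[m]},\ -\langle s_{k-1},b_k^i\rangle\Big).$$
Then $\|\theta_*\|\le1$, $\|f_k^i\|\le\Delta d^{7/2}\le1$, and
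$$\langle\theta_*,f_k^i\rangle=\Delta\,\alpha_k\langle a_k,b_k^i\rangle.\tag{1}$$

There are $m$ stages of $\tau$ rounds. Throughout stage $k$, agent $i$ has decision set $(f_k^i,-f_k^i)$. Leftover rounds have zero features. By (1), nothing that happens before stage $k$ depends on $\alpha_k,\dots,\alpha_m$. It suffices to bound the regret averaged over this prior.

**What an agent knows before a stage.** If $c$ is small enough, at least half of the agents exchange at most $c_1mp$ bits in expectation. Fix such an agent and drop its index. Define:

- $h_k$: the integers $\langle a_j,b_k\rangle$ for $j\ge k$, together with $\langle s_{k-1},b_k\rangle$.
- $Y$: the agent's transcript together with $h_1,\dots,h_m$.
- $U$: the shared seed, the agent's private seed and noise variables, $b_1,\dots,b_m$ and $\alpha_1,\dots,\alpha_m$.
- $Y_k$ and $U_k$: the parts of $Y$ and $U$ from before stage $k$, with the seeds included in $U_k$.

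We have $\mathrm{Ent}(Y)=O(c_1mp+m^2\log p)=O(c_1mp)$. Put
$$S_k=(Y_k,U_k,s_{k-1},a_{k+1},\dots,a_m).$$
This determines the agent's entire history before stage $k$. Together with $b_k$, it also determines $f_k$.

**Lemma 1.** $\sum_{k=1}^m I(a_k;S_k)\le2\,\mathrm{Ent}(Y)$.

The proof is in Appendix A. Let $C_k$ be the agent's expected communication in stage $k$ given $\alpha_k=1$, so that $\sum_kC_k\le2c_1mp$. At least half of the stages then satisfy $I(a_k;S_k)+C_k=O(c_1p)$. Fix such a stage.

**Reduction from Gap-Hamming.** Alice treats her input as $a_k$, and Bob treats his as $b_k$. They obtain $S_k$ by channel simulation. Alice samples the state and inputs of the server and the other agents from their conditional law given $(a_k,S_k)$ and $\alpha_k=1$. These do not depend on $b_k$. Bob runs the fixed agent.

They now simulate stage $k$. Repeatedly, each side says whether and when it would next speak if the other stayed silent, and the earlier message is delivered. This multiplies the communication by a constant and adds $O(1)$ bits. They abort before exceeding $c_{\rm GH}p$ bits in total. Bob outputs the sign of the arm played in a uniformly random round of the stage.

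Bob cannot compute (1), so he feeds the agent pure noise as rewards. The relative entropy between this run and the true run is $\tau\Delta^2\,\mathbb E\langle a_k,b_k\rangle^2/2=c_2^2/2$. By Pinsker's inequality, their total variation distance is at most $\epsilon_0/4$ for small $c_2$. For small $c_1$, Markov's inequality shows that the messages of the true run are long enough to cause an abort with probability at most $\epsilon_0/4$.

Hence in the true run, given $\alpha_k=1$, with probability at least $\epsilon_0/2$ the sampled action is wrong and $|\langle a_k,b_k\rangle|\ge2\sqrt p$. Such an action loses at least $4\Delta\sqrt p$. The agent's expected regret in this stage is therefore at least $\epsilon_0c_2\sqrt\tau$. Summing over $N/2$ agents and $m/2$ stages gives $\Omega(N\sqrt{mT})$. ∎

Given all $a_k$ and $\alpha_k$, the agents in this construction have identically distributed contexts. The only part of Assumption 2 that fails is independence across rounds.

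## 4 AN OPTIMAL ALGORITHM FOR DRIFTING CONTEXTS

We now present *Distributed Agreement and Elimination* (DisAE).

### 4.1 Overview

DisAE has $L$ layers of increasing accuracy. In each layer, all agents hold the same matrix $W$ and the same estimate $\hat\theta$. The estimate is trusted on the ellipsoid $\{x:\|x\|_{W^{-1}}\le1\}$.

An agent that meets an arm outside the ellipsoid records it in a private matrix $H^i$. All agents apply the same rule to nearly equally distributed inputs, so these private matrices stay close however the contexts drift.

When $H^1$ outgrows $W$, each agent computes a direction of excess from its own matrix. The resulting directions are close, and a short message turns them into one common vector $v$. The agents label $v$ by averaging their private predictions and add it to their common data set. The short message is supplied by the next lemma, proved in Appendix C.

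**Lemma 2 (agreement).** Let $\sigma,r>0$ and $\iota\ge1$. A sender holding a unit vector $u$ can use shared randomness to produce $w=u+\xi$ and one message, where $\xi$ is centered and $\sigma$-sub-Gaussian in every direction. Any receiver holding a unit vector $u'$ with $\|u'-u\|\le r$ recovers $w$ with probability $1-O(\iota e^{-\iota})$. The message length can be taken to be

(a) $O(r^2/\sigma^2+\iota)$, or

(b) $O\big((r\sqrt d/\sigma+\iota)\log(d+1/\sigma)\big)$, with polynomial-time encoding and decoding.

DisAE takes a parameter $\kappa\in(0,1/10]$. For a large absolute constant $c_0$, set
$$\iota=\lceil c_0\log(dNT)\rceil,\quad \lambda=e^{-\iota},\quad J=10d\iota,\quad \sigma^2=\frac1{8\iota^2J},\quad r=\kappa\iota^3.$$
Let $L$ be the least positive integer with $4^L\ge T/d$. For $\ell\in[L]$, set
$$q_\ell=10\iota^24^\ell,\qquad n_\ell=\max\{q_\ell,\kappa^{-2}\},\qquad \gamma_\ell=2^{1-\ell}\sqrt{\iota(\iota+\log K)/N}.$$

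Each agent also has a *private learner* that sees only the rounds handed to it. We use the algorithm of Li et al. (2019, Theorem 1) with horizon $T_0=\min\{T,\lceil4d\iota^2L/\kappa^2\rceil\}$, and play arbitrarily beyond that horizon. On any fixed sequence of at most $T_0$ decision sets, its expected regret is $\tilde O(\sqrt{dT_0\log K})$.

> **Algorithm 1: DisAE for agent $i$** (layer subscripts on the state are omitted)
>
> **Initialization.** In every layer, $W=H^i=G^i=\lambda I$ and $\beta=\psi^i=0$. Throughout, $\hat\theta=W^{-1}\beta$ and $\theta^i=(G^i)^{-1}\psi^i$.
>
> **In round $t$:**
>
> 1. Set $\mathcal A=\mathcal X_t^i$. For $\ell=1,\dots,L$: if some $x\in\mathcal A$ has $\|x\|_{W^{-1}}>1$, *stop at layer $\ell$*. Otherwise remove from $\mathcal A$ every $x$ with $\langle\hat\theta,x\rangle<\max_{x'\in\mathcal A}\langle\hat\theta,x'\rangle-2\gamma_\ell$.
> 2. If there was no stop, play any $x\in\mathcal A$.
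> 3. After a stop at layer $\ell$, take the first $x\in\mathcal A$ with $\omega:=\|x\|_{W^{-1}}>1$. Put $z=x/\omega$ and add $zz^\top/n_\ell$ to $H^i$.
>    - With probability $q_\ell/n_\ell$, *explore*: play $x$, add $zz^\top/q_\ell$ to $G^i$, and add $zy_t^i/(\omega q_\ell)$ to $\psi^i$.
>    - Otherwise hand $\mathcal X_t^i$ to the private learner.
>
> **After the round,** in each layer, agent 1 calls the following *update* for as long as $H^1\not\preceq16W$ and the layer has had fewer than $J$ updates:
>
> 4. Let $F^i=\exp(\iota W^{-1/2}H^iW^{-1/2})$. Among $12\iota$ shared uniform vectors in $\{\pm1\}^d$, agent 1 announces the index of the vector $g$ that maximizes $\|F^1g\|$. Put $u^i=F^ig/\|F^ig\|$.
> 5. Apply Lemma 2(a), with agent 1 as sender and $u^i$ as the input of agent $i$, to obtain $w$. Put $v=W^{1/2}w$.
> 6. Send $\langle v,\theta^i\rangle$ to the server and receive the average $\hat y$. These numbers are clipped to $[-\lambda^{-2},\lambda^{-2}]$ and rounded to the nearest multiple of $\lambda$.
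> 7. Add $vv^\top$ to $W$ and $v\hat y$ to $\beta$.

The server relays the messages of agent 1. Each pair (layer, update number) has its own independent shared randomness.

### 4.2 Theoretical Results for DisAE

**Theorem 2.** Suppose Assumptions 1 and 2 hold with $\epsilon\le\kappa\le1/10$. Then DisAE has
$$R_T=\tilde O\Big(\big(\sqrt{dNT}+dN/\kappa\big)\sqrt{\log K}\Big),$$
and on every run each agent sends and receives $\tilde O(d+\kappa^2d^2)$ bits.

Taking $\kappa=1/(10\sqrt d)$ answers our question.

**Corollary 1.** Suppose $\epsilon\le1/(10\sqrt d)$, as under random dispatch, and $T\ge d^2N$. Then DisAE has regret $\tilde O(\sqrt{dNT\log K})$ and communication cost $\tilde O(dN)$ bits.

For polynomially many arms, both bounds are optimal up to logarithmic factors. Regret $\Omega(\sqrt{dNT})$ is unavoidable even with unlimited communication (Chu et al., 2011). Moreover, i.i.d. contexts satisfy Assumption 2, and for them fewer than $dN/64$ bits force regret $\Omega(N\sqrt{dT})$ (Amani et al., 2022, Theorem 1).

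**Remark 1.** The communication cost does not depend on $K$. Infinite decision sets can be replaced by $1/(NT)$-nets, chosen by a fixed rule, with $\log K=\tilde O(d)$. Corollary 1 then gives regret $\tilde O(d\sqrt{NT})$, still with $\tilde O(dN)$ bits.

### 4.3 Proof Sketch of Theorem 2

We analyze the *ideal run*, in which every agent is handed the sender's $w$ and nothing is clipped. The following two lemmas concern this run. They hold together on an event of probability at least $1-1/(NT)$, on which the real and ideal runs coincide.

**Lemma 3 (common geometry).** In every layer $\ell$ and for every agent $i$:

1. There are fewer than $J$ updates.
2. At the end of each round and after each update, $H^i\preceq\iota W$ and $W\preceq4\iota G^i$.
3. At every update, $\|u^i-u^1\|\le r$.
4. The agent stops at layer $\ell$ at most $4d\iota^2n_\ell$ times.

The delicate claim is the upper bound on $W$. Agreement adds noise to every synthetic context, and this noise enlarges the ellipsoid in directions where nobody has data. A matrix potential shows that noise of variance $\sigma^2\approx1/d$ per coordinate is harmless over all $\tilde O(d)$ updates. Since $r\approx\kappa$, an update costs $\tilde O(1+\kappa^2d)$ bits.

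**Lemma 4 (confidence intervals for DisAE).** In every layer $\ell$ and round $t$, each $x\in\bigcup_i\mathcal X_t^i$ with $\|x\|_{W^{-1}}\le1$ satisfies $|\langle x,\hat\theta-\theta_*\rangle|\le\gamma_\ell$.

Here the difficulty is that labels are computed from overlapping data and never refreshed, so their errors are correlated. Bounding them one at a time would lose a factor $\sqrt d$. An inequality for ridge estimators on nested data sets (Lemma 7) reduces the loss to a logarithm.

Given the lemmas, an agent explores $\tilde O(d4^\ell)$ times in layer $\ell$. For $\ell\ge2$, each exploration costs $\tilde O(2^{-\ell}/\sqrt N)$. The private learner handles $\tilde O(d/\kappa^2)$ rounds at total cost $\tilde O(d/\kappa)$. Appendix B contains the full proof.

### 4.4 A Polynomial-Time Variant

The protocol of Lemma 2(a) takes exponential time. Every other step takes polynomially many arithmetic and standard matrix operations. The regret analysis uses only the guarantees common to both parts of Lemma 2, so we may substitute part (b).

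**Corollary 2.** With Lemma 2(b), DisAE runs in polynomial time, has the regret bound of Theorem 2, and uses $\tilde O(d+\kappa d^2)$ bits per agent. In particular, under random dispatch it achieves regret $\tilde O\big((\sqrt{dNT}+d^2N)\sqrt{\log K}\big)$ with $\tilde O(dN)$ bits.

## 5 CONCLUSION

Communication linear in $d$ requires neither a known nor a stationary context distribution. At long horizons, it is enough to divide each round's contexts at random. Without that randomization the cost can be quadratic in $d$.

We have not determined the optimal cost for $T<d^2N$. Some additive regret linear in $N$ is unavoidable because of the first round, but we do not know whether $d^{3/2}N$ is necessary with $\tilde O(dN)$ bits. We also do not know whether the term $\epsilon^2d^2$ is necessary for a biased dispatcher.

## A PROOF OF LEMMA 1

For a value $u$ of $U$, let
$$\delta_k(u)=\mathrm{Ent}(Y\mid s_k,a_{>k},U=u)-\mathrm{Ent}(Y\mid s_{k-1},a_{\ge k},U=u).$$
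Given $U$, the pair $(s_k,a_{>k})$ is a function of $(s_{k-1},a_{\ge k})$, so $\delta_k(u)\ge0$. The sum over $k$ telescopes, which gives $\sum_k\mathbb E\,\delta_k(U)\le\mathrm{Ent}(Y)$.

If $\alpha_k=0$, then $s_k=s_{k-1}$, and so
$$\delta_k(u)=I(a_k;Y\mid s_{k-1},a_{>k},U=u)\ge I(a_k;Y_k\mid s_{k-1},a_{>k},U=u).$$
The right side depends on $u$ only through $U_k$, which is independent of $\alpha_k$. Hence
$$\mathbb E\,\delta_k(U)\ge\tfrac12I(a_k;Y_k\mid s_{k-1},a_{>k},U_k)=\tfrac12I(a_k;S_k).$$
The equality holds because $a_k$ is independent of $(s_{k-1},a_{>k},U_k)$. ∎

## B PROOF OF THEOREM 2

We work with the ideal run. Call an event *negligible* if its probability is at most $\mathrm{poly}(d,N,T,\iota)e^{-\iota}$, for a polynomial that does not depend on $c_0$. For large $c_0$, all the negligible events below have total probability at most $1/(NT)$. We also use freely that $\iota$ exceeds any required absolute constant, and that $e^\iota$ exceeds any required fixed polynomial in $d,N,T,\iota$.

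### B.1 Proof of Lemma 3

Fix a layer and write $n=n_\ell$ and $q=q_\ell$.

**The good event.** Let $z_t^i$ be the vector that agent $i$ records in this layer in round $t$, or $0$ if there is none. Let $\chi_t^i$ be its exploration coin, and let $W_t$ be the value of $W$ during the round. Then $z_t^iz_t^{i\top}\preceq W_t$ and $\|z_t^i\|\le1$.

Given the past, $z_t^i$ is the same function of $\mathcal X_t^i$ for every $i$. Assumption 2 therefore gives
$$\mathbb E_{t-1}[z_t^iz_t^{i\top}]\preceq(1+\kappa)\,\mathbb E_{t-1}[z_t^jz_t^{j\top}].$$
Apply Lemma 5 to these two sequences, divide by $n\ge\kappa^{-2}$, and add the regularizers. Outside a negligible event,
$$(1-5\kappa)H^i\preceq H^j+\kappa\iota W\quad\text{for all }i,j.\tag{2}$$
Apply it again with parameter $1/10$ to $(q/n)z_t^1z_t^{1\top}$ and $\chi_t^iz_t^iz_t^{i\top}$, and divide by $q\ge40\iota^2$. Outside a negligible event,
$$\tfrac12H^1\preceq G^i+\tfrac1{4\iota}W\quad\text{for all }i.\tag{3}$$
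Both inequalities hold at the end of every round, and they persist when updates increase $W$.

Now consider an update, conditionally on the past. For a uniform sign vector $g$, we have $\mathbb E\|F^1g\|^2=\|F^1\|_F^2$ and $\mathbb E\|F^1g\|^4\le3\|F^1\|_F^4$. By the Paley–Zygmund inequality, $\|F^1g\|^2\ge\frac12\|F^1\|_F^2$ with probability at least $1/12$. Also apply Hoeffding's inequality to every row of $F^i-F^1$ and each of the $12\iota$ candidates. Outside a negligible event, the chosen $g$ satisfies
$$\|F^1g\|^2\ge\tfrac12\|F^1\|_F^2,\qquad\|(F^i-F^1)g\|^2\le2\iota\|F^i-F^1\|_F^2.\tag{4}$$

Finally, let $M=W^{1/2}(H^1)^{-1}W^{1/2}$. Outside a negligible event, the coordinates of $\xi=w-u^1$ in an eigenbasis of $M$ satisfy
$$\xi_j^2\le2\iota\sigma^2=\frac1{4\iota J}.\tag{5}$$
In particular, $\|\xi\|^2\le1/(40\iota^2)$. The rest of the proof is deterministic.

**Step 1: $W\preceq\iota H^1$ at all times.** Let $\Phi=\operatorname{tr}e^M$, which is initially $ed$. Increasing $H^1$ cannot increase $\Phi$. We claim that an update starting from $M\preceq\iota I$ gives
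$$\Phi_{\rm new}\le(1+1/J)\Phi+1.\tag{6}$$
There are at most $J$ updates, so induction then yields $\Phi\le e(ed+J)\le e^\iota$, and hence $M\preceq\iota I$, throughout.

To prove (6), write $u=u^1$ and note that $F^1=\exp(\iota M^{-1})$. An update occurs only if $M^{-1}$ has an eigenvalue above 16, so $\|F^1g\|^2\ge\frac12e^{32\iota}$ by (4). The part of $u$ in eigenspaces of $M$ with eigenvalue above $1/8$ therefore has squared norm at most $2de^{-16\iota}$. It follows that
$$u^\top Mu\le u^\top Me^Mu\le\tfrac18e^{1/8}+2d\iota e^{-15\iota}\le\tfrac14.$$
By (5), we also have $\xi^\top Me^M\xi\le\Phi/(4J)$.

Put $a=M^{1/2}(u+\xi)$. Then $\|a\|^2\le\frac12+2\iota\|\xi\|^2\le1$, so $e^{aa^\top}\preceq I+2aa^\top$. The new $W$ is $W^{1/2}(I+ww^\top)W^{1/2}$, so the new $M$ has the same eigenvalues as $M+aa^\top$. The Golden–Thompson inequality gives
$$\Phi_{\rm new}\le\Phi+2a^\top e^Ma\le\Phi+4u^\top Me^Mu+4\xi^\top Me^M\xi,$$
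which proves (6).

**Step 2: the number of updates.** Each update multiplies $\det W$ by $1+\|w\|^2\ge5/4$. By Step 1,
$$\det(W/\lambda)\le\big(\iota(1+T/\lambda)\big)^d\le e^{2d\iota}.$$
So there are at most $2d\iota/\log(5/4)<J$ updates, which is part 1. Consequently $H^1\preceq16W$ at the start of every round, and $H^1\preceq17W$ at all times.

**Step 3: comparison of the matrices.** By (2), $H^i\preceq2(17+\kappa\iota)W\preceq\iota W$. By (3) and Step 1, $G^i\succeq\big(\frac1{2\iota}-\frac1{4\iota}\big)W$. This is part 2.

**Step 4: closeness of the directions.** By (2) and Step 3, $H^i-H^j\preceq6\kappa\iota W$ for all $i,j$. The exponents defining $F^i$ and $F^1$ thus differ by at most $6\kappa\iota^2$ in operator norm.

If $6\kappa\iota^2>1$, then $r>\iota/6\ge2$ and part 3 is trivial. Otherwise Lemma 6 gives $\|F^i-F^1\|_F\le18\kappa\iota^2\|F^1\|_F$. With (4), this yields
$$\|u^i-u^1\|\le\frac{2\|(F^i-F^1)g\|}{\|F^1g\|}\le72\kappa\iota^{5/2}\le r.$$

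**Step 5: the number of stops.** A recorded vector has $\|z\|_{W^{-1}}=1$. Since $H^i\preceq\iota W$, recording it multiplies $\det H^i$ by at least $1+1/(\iota n)\ge e^{1/(2\iota n)}$. As $\det(H^i/\lambda)\le e^{2d\iota}$, part 4 follows. ∎

### B.2 Proof of Lemma 4

Give each pair $(i,t)$ independent copies of its noise variable: one for exploration in each layer, and one for all other plays. The copy to be used is decided before it is observed, so the law of the run is unchanged.

Fix $\ell$. Condition on the decision sets, the shared randomness, the coins, and the noise copies of layers below $\ell$. In layer $\ell$, this fixes all stops, all update times, the matrices $W,H^i,G^i$, and the synthetic contexts. The noise copies of layer $\ell$ remain independent. Whether part 2 of Lemma 3 holds in this layer is also fixed, and we assume that it does.

Fix a round and an arm $x$ with $\|x\|_{W^{-1}}\le1$. Let $(v_j,\hat y_j)_{j\le k}$ be the pairs produced so far, and put $\mu_j=x^\top W^{-1}v_j$. Then $\sum_j\mu_j^2\le1$ and
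$$\langle x,\hat\theta-\theta_*\rangle=\sum_{j\le k}\mu_j\big(\hat y_j-\langle v_j,\theta_*\rangle\big)-\lambda x^\top W^{-1}\theta_*.\tag{7}$$
At update $j$, the private estimate of agent $i$ equals $\theta_*-\lambda(G_j^i)^{-1}\theta_*+\zeta_j^i$, where
$$\zeta_j^i=(G_j^i)^{-1}\sum_s\frac{z_s^i\,\eta_s^i}{\omega_s^i\,q_\ell}.$$
The sum runs over the agent's explorations in this layer before that update.

**Bias and rounding.** By Lemma 3, $\sum_{h\le j}v_hv_h^\top\preceq4\iota G_j^i$. Hence $|\lambda v_j^\top(G_j^i)^{-1}\theta_*|\le2\sqrt{\iota\lambda}$. Rounding changes $\hat y_j$ by at most $\lambda$, and the last term of (7) is at most $\sqrt\lambda$ in absolute value. These terms contribute at most $4\sqrt{J\iota\lambda}\le\gamma_\ell/2$ to (7).

**Noise.** What remains of (7) is
$$\frac1N\sum_{i=1}^N\sum_{j\le k}\mu_j\langle v_j,\zeta_j^i\rangle.\tag{8}$$
Apply Lemma 7 with vectors $z_s^i/\sqrt{q_\ell}$, responses $\eta_s^i/(\omega_s^i\sqrt{q_\ell})$ and $\Gamma=4\iota$. Recall that $\omega_s^i>1$ and $1+\lceil\log_2J\rceil\le\iota$. By Cauchy–Schwarz, the inner sum in (8) is a fixed linear form in the noise of agent $i$, with norm at most $2\iota^{3/2}/\sqrt{q_\ell}$.

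Thus (8) is sub-Gaussian with variance proxy $4\iota^3/(Nq_\ell)\le\iota4^{-\ell}/(2N)$. Its absolute value exceeds $\gamma_\ell/2$ with probability at most $2e^{-\iota}/K$. A union bound over arms, agents, rounds and layers completes the proof. ∎

### B.3 Completing the proof of Theorem 2

**The two runs coincide.** By Lemma 2 and part 3 of Lemma 3, failure of any agreement step is negligible. The event that some noise variable exceeds $\sqrt{2\iota}$ in absolute value is also negligible. Outside these events, $\|v\|^2\le\iota(1+T)$ and $\|\theta^i\|\le T(1+\sqrt{2\iota})/\lambda$, so nothing is clipped. The expected regrets of the real and ideal runs therefore differ by $O(1)$.

**Regret.** By Lemma 4, an optimal arm is never removed, and every arm that survives layer $\ell$ has gap at most $4\gamma_\ell$. Fix an agent. Its expected number of explorations in layer $\ell$ is $q_\ell/n_\ell$ times its expected number of stops there, and so is at most $4d\iota^2q_\ell+1$. Its regret has four parts.

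- Explorations in layer 1 have gap at most 2 and cost $\tilde O(d)$.
- Explorations in later layers cost $\sum_{\ell=2}^L\tilde O(d4^\ell\gamma_{\ell-1})=\tilde O\big(\sqrt{dT\log K/N}\big)$.
- Rounds without a stop cost at most $4\gamma_LT=\tilde O\big(\sqrt{dT\log K/N}\big)$.
- The private learner is called only from layers with $n_\ell=\kappa^{-2}$, hence at most $T_0$ times on the good event. Its rewards are used nowhere else, so its sequence of decision sets is independent of its noise. It costs $\tilde O(\sqrt{dT_0\log K})=\tilde O(d\sqrt{\log K}/\kappa)$.

Summing over the agents gives the regret bound.

**Communication.** Every run has at most $LJ=\tilde O(d)$ updates. Including time stamps, an update costs each agent $O(r^2/\sigma^2+\iota)=\tilde O(1+\kappa^2d)$ bits. With Lemma 2(b), it costs $\tilde O(1+\kappa d)$ bits. This proves Theorem 2 and Corollary 2. ∎

## C PROOF OF LEMMA 2

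**(a)** We follow Braverman and Rao (2011). Let $f_u$ be the density of $\mathcal N(u,\sigma^2I)$ with respect to $Q=\mathcal N(0,2\sigma^2I)$. Let $\Gamma<\infty$ be its supremum over all arguments and all unit vectors $u$. Put $s=r^2/\sigma^2+\iota$ and $b=\lceil(s+\iota)/\log2\rceil$.

For $j\ge1$, the shared randomness contains independent $w_j\sim Q$, uniform $\rho_j\in[0,\Gamma]$, and uniform $b$-bit tags. The sender takes the first $j$ with $\rho_j\le f_u(w_j)$, sets $w=w_j$, and sends its tag. Then $w\sim\mathcal N(u,\sigma^2I)$. The receiver outputs the first $w_j$ with $j\le\lceil\iota\Gamma\rceil$, $\rho_j\le e^sf_{u'}(w_j)$ and the announced tag. If there is none, it outputs $u'$.

There are three ways to fail.

- The sender's index exceeds $\lceil\iota\Gamma\rceil$. It is geometric with mean $\Gamma$, so this has probability at most $e^{-\iota}$.
- $\log(f_u(w)/f_{u'}(w))>s$. With $\delta=\|u-u'\|/\sigma$, this variable is $\mathcal N(\delta^2/2,\delta^2)$. Since $s\ge\delta^2/2+\delta\sqrt{2\iota}$, the probability is at most $e^{-\iota}$.
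- Another index passes the receiver's test and has the same tag. The expected number of passing indices is at most $2\iota e^s$, so the probability is at most $2\iota e^s2^{-b}\le2\iota e^{-\iota}$.

**(b)** Let $D$ be shared and uniform on $[0,1)^d$. The sender computes $k=\lfloor u/\sigma+D\rfloor$ and $w=\sigma(k-D+\frac12\mathbf 1)$. The coordinates of $w-u$ are independent and uniform on $[-\sigma/2,\sigma/2]$.

The receiver computes $k'$ from $u'$ in the same way. Coordinates of $k$ and $k'$ differ independently, and the expected number of differences is at most $\|u-u'\|_1/\sigma\le r\sqrt d/\sigma$. By Chernoff's bound, at most $h=\lceil2r\sqrt d/\sigma+\iota\rceil$ coordinates differ, except with probability $e^{-\iota}$.

Take a prime field of size $\Theta(d+1/\sigma)$ larger than $d+2/\sigma+3$. The sender transmits the $2h$ Reed–Solomon syndromes of $k$, or $k$ itself if $2h\ge d$. The receiver subtracts the syndromes of $k'$ and decodes the $h$-sparse difference in polynomial time. ∎

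## D AUXILIARY LEMMAS

**Lemma 5.** Let $0<\kappa\le1/10$. Let $0\prec W_1\preceq W_2\preceq\cdots$ be predictable and $0\preceq A_t,B_t\preceq W_t$ be adapted, with $\mathbb E_{t-1}A_t\preceq(1+\kappa)\mathbb E_{t-1}B_t$. For each $t$, with probability at least $1-dte^{-\iota}$,
$$(1-5\kappa)\sum_{s\le t}A_s\preceq\sum_{s\le t}B_s+\frac\iota\kappa W_t.$$

*Proof.* We use the trace method of Ahlswede and Winter (2002). Let
$$D_t=\kappa\sum_{s\le t}\big((1-5\kappa)A_s-B_s\big),\qquad\Psi(D,W)=\operatorname{tr}\exp(W^{-1/2}DW^{-1/2}).$$
Write $\tilde A,\tilde B$ for $A_t,B_t$ multiplied on both sides by $W_t^{-1/2}$, and put $X=\kappa((1-5\kappa)\tilde A-\tilde B)$. Then $\|X\|\le1$ and $X^2\preceq2\kappa^2(\tilde A+\tilde B)$, so
$$e^X\preceq I+X+X^2\preceq I+\kappa\big((1-3\kappa)\tilde A-(1-2\kappa)\tilde B\big).$$
Since $(1-3\kappa)(1+\kappa)\le1-2\kappa$, we get $\mathbb E_{t-1}e^X\preceq I$. By Golden–Thompson, $\mathbb E_{t-1}\Psi(D_t,W_t)\le\Psi(D_{t-1},W_t)$.

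The eigenvalues of $W^{-1/2}DW^{-1/2}$ are max–min values of $x^\top Dx/x^\top Wx$. Their positive parts therefore cannot grow when $W$ grows, which gives $\Psi(D,W_{t+1})\le\Psi(D,W_t)+d$. Thus $\mathbb E\Psi(D_t,W_t)\le dt$, and Markov's inequality gives $D_t\preceq\iota W_t$ with the stated probability. ∎

**Lemma 6.** If $A,B$ are symmetric and $\|A-B\|\le1$, then $\|e^A-e^B\|_F\le3\|A-B\|\,\|e^A\|_F$.

*Proof.* Let $(\alpha,\phi)$ and $(\beta,\psi)$ be eigenpairs of $A$ and $B$. Then $\phi^\top(e^A-e^B)\psi=(e^\alpha-e^\beta)\phi^\top\psi$ and $\phi^\top(A-B)\psi=(\alpha-\beta)\phi^\top\psi$. Use $(e^\alpha-e^\beta)^2\le(\alpha-\beta)^2(e^{2\alpha}+e^{2\beta})$ and sum over both eigenbases to get
$$\|e^A-e^B\|_F^2\le\|e^A(A-B)\|_F^2+\|(A-B)e^B\|_F^2.$$
Weyl's inequality gives $\|e^B\|_F\le e\|e^A\|_F$, and $1+e^2<9$. ∎

**Lemma 7.** Let $z_s\in\mathbb R^d$, $y_s\in\mathbb R$ and $t_1\le\dots\le t_k$. Put
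$$G_j=\lambda I+\sum_{s\le t_j}z_sz_s^\top,\qquad\zeta_j=G_j^{-1}\sum_{s\le t_j}z_sy_s.$$
If $\sum_{h\le j}v_hv_h^\top\preceq\Gamma G_j$ for every $j\le k$, then
$$\Big(\sum_{j\le k}\langle v_j,\zeta_j\rangle^2\Big)^{1/2}\le\sqrt\Gamma\,\big(1+\lceil\log_2k\rceil\big)\|y\|.$$

*Proof.* Pad with $v_j=0$ and $t_j=t_k$ so that $k=2^b$. The vector $\zeta_j$ minimizes
$$f_j(\zeta)=\lambda\|\zeta\|^2+\sum_{s\le t_j}(y_s-\langle z_s,\zeta\rangle)^2.$$
The minima $f_j^*$ are nondecreasing and lie in $[0,\|y\|^2]$. For $j\le j'$,
$$\|\zeta_{j'}-\zeta_j\|_{G_j}^2=f_j(\zeta_{j'})-f_j^*\le f_{j'}^*-f_j^*.\tag{9}$$
Also $\|\zeta_k\|_{G_k}^2=f_k(0)-f_k^*\le\|y\|^2$.

We use a dyadic decomposition of Rademacher–Menshov type. With $j_l=2^l\lceil j/2^l\rceil$,
$$\zeta_j=\zeta_k+\sum_{l=0}^{b-1}(\zeta_{j_l}-\zeta_{j_{l+1}}).$$
The first term satisfies $\sum_j\langle v_j,\zeta_k\rangle^2\le\Gamma\|y\|^2$. The $l$-th difference vanishes unless $a=j_l$ is an odd multiple of $2^l$, in which case $j\le a$ and $j_{l+1}=a+2^l$. Grouping by $a$ and using (9),
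$$\sum_j\langle v_j,\zeta_{j_l}-\zeta_{j_{l+1}}\rangle^2\le\Gamma\sum_a\big(f^*_{a+2^l}-f_a^*\big)\le\Gamma\|y\|^2.$$
The triangle inequality over the $b+1$ terms finishes the proof. ∎
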